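# An Elementary Proof of $l^\tau$ Recovery for $\Sigma\Delta$-Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou proved that constrained $l^\tau$ minimization, for small enough $\tau$, recovers every $k$-sparse vector from $m$ Gaussian measurements quantized by an $r$-th order $\Sigma\Delta$ scheme, with error of order $(m/k)^{-\alpha(r-1/2)}$. We give a short, self-contained proof which covers all $0\le\tau\le1$ and has explicit constants. It uses no restricted isometry property, nets, block decomposition, or theory of Gaussian processes. The only probability estimate is a chi-square tail bound, applied to a finite set of integer vectors. One averaging identity then controls every possible reconstruction error.**

## I. Introduction

Robust recovery theorems such as [2] allow quantization error to be treated as noise. For $\Sigma\Delta$ quantization one can do much better, because the error is a high order difference of a bounded sequence.

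Let $\Sigma_k^N$ be the set of $x\in\mathbb R^N$ whose number of nonzero entries $\|x\|_0$ is at most $k$. For $\tau>0$ write $\|x\|_\tau=(\sum_j|x(j)|^\tau)^{1/\tau}$, and for matrices let $\|\cdot\|_2$ be the operator norm. Throughout, $r\ge1$ and $1\le k\le N$ are integers, and $N\ge3$, so that $\log N\ge1$. A matrix is called *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

Given an $m\times N$ matrix $\Phi$, an $r$-th order $\Sigma\Delta$ scheme replaces $\Phi x$ by a vector $q$ over a finite alphabet such that
$$\Phi x-q=D^ru,\qquad \|u\|_\infty\le\mu. \tag{1}$$
Here $(Du)(i)=u(i)-u(i-1)$ for $1\le i\le m$, with $u(0)=0$. The decoder returns any
$$x^{\tau,\mu}\in\operatorname*{Argmin}_{\|D^{-r}(\Phi z-q)\|_2\le\sqrt m\,\mu}\|z\|_\tau. \tag{2}$$

Building on Güntürk et al. [9], Chou [3, Theorem IV.3] proved the following for Gaussian $\Phi$ and $0<\alpha<1$, with constants depending on $r$. Suppose that
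$$m/k\ge C(\log N)^{1/(1-\alpha)}\quad\text{and}\quad 1/\tau>C'+r\log_2m .$$
Then with probability at least $1-\exp(-cm^{1-\alpha}k^\alpha)$, every $x\in\Sigma_k^N$ is recovered with error at most $C''\mu(m/k)^{-\alpha(r-1/2)}$.

The simplest earlier route to such a bound that we know is due to Saab, Wang and Yılmaz [14]. They treat $\tau=1$, and also allow noise, compressible signals and sub-Gaussian matrices, which we do not consider. As in Feng and Krahmer [5], the measurements are projected onto the leading singular vectors of $D^{-r}$. The argument then rests on three imported results [14, Propositions 5–7]:

A. A lower bound for the singular values of $D^{-r}$, proved in [9, Appendix A] using Weyl's inequalities.

B. The restricted isometry property of the projected matrix, usually proved with a net on each sparse sphere [1].

C. A theorem deducing robust recovery from the restricted isometry property.

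Some substitutes are known. Huynh and Saab [10] project with an explicit block matrix, but still use B and C. Gordon's theorem can replace B and C, as in [13], at the price of Gaussian comparison and concentration inequalities. Oliveira [12, Lemma 5.1] and Lecué and Mendelson [11, Lemma 2.7] replace C by Maurey's sampling argument. They first prove a lower bound uniformly over all sparse vectors, by PAC-Bayesian and VC methods respectively.

We keep the projection idea of [5], [14] and the sampling identity of [11], [12]. Our main simplification is to omit the uniform bound over sparse vectors altogether. Maurey's samples lie in one fixed finite set, a fact familiar from covering estimates (see e.g. [13]). It therefore suffices to test the matrix on that set, and a union bound followed by the sampling identity does the work of both B and C. We also replace A by a dimension count for the cyclic difference operator.

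The projection is constructed in Section II, and Section III contains the sampling argument. In Section IV we combine them to obtain Chou's theorem without its restriction on $\tau$ (Theorem IV.2). No result from the references is used in these three sections. Section V records a consequence for a fixed alphabet.

## II. $\Sigma\Delta$-Quantization and a Low-Frequency Projection

We need many orthonormal directions in which $D^ru$ is small. Low frequencies have this property apart from a boundary effect, and removing that effect costs only $r$ dimensions. This is an instance of the classical comparison between Toeplitz and circulant matrices [6].

**Lemma II.1.** *For every integer $1\le\ell\le m$ there is a real $\ell\times m$ matrix $W$ with orthonormal rows such that*
$$\|WD^r\|_2\le\left(\frac{\pi(\ell+r)}{m}\right)^r .$$

*Proof:* If $\ell+r>m$, any orthonormal rows will do, since $\|D\|_2\le2$. Otherwise let $\tilde D$ be the cyclic difference operator, defined like $D$ but with $u(0)=u(m)$. The Fourier basis diagonalizes $\tilde D$, so the singular values of $\tilde D^r$ are
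$$|1-e^{2\pi in/m}|^r\le(2\pi|n|/m)^r,$$
where $n$ runs over the first $m$ terms of $0,1,-1,2,-2,\dots$. The first $\ell+r$ terms satisfy $2|n|\le\ell+r$. Hence there is a subspace of $\mathbb R^m$ of dimension $\ell+r$ on which
$$\|v^T\tilde D^r\|_2\le(\pi(\ell+r)/m)^r\|v\|_2 .$$
Imposing $v(1)=\dots=v(r)=0$ leaves at least $\ell$ dimensions. For these vectors $v^TD^r=v^T\tilde D^r$, because $D^r$ and $\tilde D^r$ agree outside their first $r$ rows. Take $\ell$ orthonormal such vectors as the rows of $W$. ■

## III. Robustness of $l^\tau$ Minimization from a Finite Set

All reconstruction errors will lie in the cone
$$K:=\{\eta\in\mathbb R^N:\ \|\eta\|_1\le2\sqrt k\,\|\eta\|_2\}.$$
This is standard, and the comparison of exponents used below goes back to Gribonval and Nielsen [7].

**Lemma III.1.** *Let $x\in\Sigma_k^N$ and $0\le\tau\le1$. If $\|x+\eta\|_\tau\le\|x\|_\tau$, then $\eta\in K$.*

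*Proof:* If $\tau=0$, then $\eta$ is $2k$-sparse and Cauchy–Schwarz applies. Let $\tau>0$ and let $T$ be the support of $x$. Subadditivity of $|\cdot|^\tau$ gives
$$\|x\|_\tau^\tau\ge\|x+\eta\|_\tau^\tau\ge\|x\|_\tau^\tau-\|\eta_T\|_\tau^\tau+\|\eta_{T^c}\|_\tau^\tau .$$
So $\|\eta_{T^c}\|_\tau\le\|\eta_T\|_\tau$, and this remains true when $T$ is replaced by a set $S$ indexing the $k$ largest entries of $\eta$ in magnitude. With $t=\min_{j\in S}|\eta(j)|$ (and $0^0=1$),
$$\|\eta_{S^c}\|_1\le t^{1-\tau}\|\eta_{S^c}\|_\tau^\tau\le t^{1-\tau}\|\eta_S\|_\tau^\tau\le\|\eta_S\|_1 .$$
Thus $\|\eta\|_1\le2\|\eta_S\|_1\le2\sqrt k\,\|\eta\|_2$. ■

The next statement is a known restricted eigenvalue bound. Its proof is the step that replaces B and C. Put $C_0:=1200$; we have not optimized constants.

**Proposition III.2.** *Let $G$ be an $\ell\times N$ Gaussian matrix with $\ell\ge C_0k\log N$. With probability at least $1-e^{-\ell/22}$,*
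$$\|G\eta\|_2\ge\tfrac12\sqrt\ell\,\|\eta\|_2\quad\text{for all }\eta\in K .$$

*Proof:* Let $d=24k+1$, and let $F$ be the set of sums of $d$ signed standard basis vectors $\pm e_j$, with repetitions allowed. Then $|F|\le(2N)^d$.

For fixed $z\ne0$, the variable $\xi=\|Gz\|_2^2/\|z\|_2^2$ is chi-square with $\ell$ degrees of freedom, so $\mathbb Ee^{s\xi}=(1-2s)^{-\ell/2}$ for $s<1/2$. Markov's inequality with $s=-1/2$ and $s=1/4$ gives
$$\mathbb P(\xi\le\ell/2)\le(\sqrt e/2)^{\ell/2},\qquad \mathbb P(\xi\ge2\ell)\le(2/e)^{\ell/2}.$$
Both are at most $e^{-\ell/11}$. By the union bound,
$$\tfrac12\ell\|z\|_2^2\le\|Gz\|_2^2\le2\ell\|z\|_2^2\quad\text{for all }z\in F, \tag{3}$$
except with probability at most $2(2N)^de^{-\ell/11}\le N^{51k}e^{-\ell/11}\le e^{-\ell/22}$.

Fix a matrix $G$ satisfying (3), and consider the quadratic form
$$Q(z):=\tfrac1\ell\|Gz\|_2^2-\tfrac12\|z\|_2^2 .$$
Then $Q\ge0$ on $F$. Also $Q(\pm e_j)\le3/2$, because $de_j\in F$.

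Let $\eta\in K$ be nonzero, and scale it so that $\|\eta\|_1=1$. Then $\|\eta\|_2^2\ge1/(4k)$. Let $Y_1,\dots,Y_d$ be independent random vectors, each equal to $\operatorname{sign}(\eta(j))e_j$ with probability $|\eta(j)|$. Each has mean $\eta$, and their sum always lies in $F$. Expanding $Q$ and using independence in the $d(d-1)$ cross terms,
$$0\le\mathbb E\,Q(Y_1+\dots+Y_d)=d(d-1)\,Q(\eta)+d\,\mathbb E\,Q(Y_1).$$
Consequently
$$Q(\eta)\ge-\frac{3}{2(d-1)}=-\frac1{16k}\ge-\frac14\|\eta\|_2^2 ,$$
which says that $\|G\eta\|_2^2\ge\frac14\ell\|\eta\|_2^2$. ■

## IV. $l^\tau$ Recovery from $\Sigma\Delta$-Quantized Measurements

We first bound the error with the dimension of the projection left free.

**Proposition IV.1.** *Let $\Phi$ be an $m\times N$ Gaussian matrix, and let $\ell$ be an integer with $C_0k\log N\le\ell\le m$. With probability at least $1-e^{-\ell/22}$, the following holds for all $x\in\Sigma_k^N$, all $q,u,\mu$ satisfying (1), and all $0\le\tau\le1$: every minimizer in (2) obeys*
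$$\|x^{\tau,\mu}-x\|_2\le4\mu\sqrt{\frac m\ell}\left(\frac{\pi(\ell+r)}m\right)^r. \tag{4}$$

*Proof:* Take $W$ from Lemma II.1. It is deterministic and has orthonormal rows, so $G=W\Phi$ is Gaussian. Suppose that $G$ satisfies the conclusion of Proposition III.2, and put $\eta=x^{\tau,\mu}-x$.

By (1), $x$ is feasible in (2). Hence $\eta\in K$ by Lemma III.1, and $\|D^{-r}\Phi\eta\|_2\le2\sqrt m\,\mu$ by the triangle inequality. Therefore
$$\tfrac12\sqrt\ell\,\|\eta\|_2\le\|W\Phi\eta\|_2\le\|WD^r\|_2\,\|D^{-r}\Phi\eta\|_2\le\left(\frac{\pi(\ell+r)}m\right)^r2\sqrt m\,\mu .$$
This is (4). ■

The main theorem follows by choosing $\ell$.

**Theorem IV.2.** *Let $\Phi$ be an $m\times N$ Gaussian matrix, let $0<\alpha<1$, and suppose that*
$$\frac mk\ge C_0(\log N)^{1/(1-\alpha)} .$$
*With probability at least $1-\exp(-m^{1-\alpha}k^\alpha/22)$, the following holds for all $x\in\Sigma_k^N$, all $q,u,\mu$ satisfying (1), and all $0\le\tau\le1$: every minimizer in (2) obeys*
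$$\|x^{\tau,\mu}-x\|_2\le(4\pi C_0r)^r\,\mu\left(\frac mk\right)^{-\alpha(r-1/2)} .$$

*Proof:* Let $p=m^{1-\alpha}k^\alpha$ and $\ell=\min(m,\lceil C_0p\rceil)$. The hypothesis gives $m\ge C_0k\log N$ and $k\log N\le p\le m$. Hence $C_0k\log N\le\ell\le m$ and $p\le\ell\le2C_0p$. Proposition IV.1 therefore applies, with failure probability at most $e^{-p/22}$. Since $\ell+r\le2r\ell$, the right side of (4) is at most
$$4(2\pi r)^r\mu\,(\ell/m)^{r-1/2}\le\frac{4}{\sqrt{2C_0}}\,(4\pi C_0r)^r\mu\,(p/m)^{r-1/2}.$$
Finally, $4\le\sqrt{2C_0}$ and $p/m=(m/k)^{-\alpha}$. ■

**Remark IV.3.** Theorem IV.2 contains [3, Theorem IV.3], with its condition (ii) on $\tau$ removed. The constants in the sampling condition and in the probability are absolute. The error constant has the form $(Cr)^r$ needed in [3, Section V]. The endpoint $\tau=0$ gives the $l^0$ result [3, Proposition II.2], and $\tau=1$ gives a convex decoder, as in [14].

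## V. Accuracy with a Fixed Alphabet

For this application only, we quote the quantizers of [4], [8]. Given $M,\delta_Q>0$, there are a finite alphabet of step size $\delta_Q$ and a constant $C_1\ge1$, both independent of $r$ and $m$, such that (1) can be achieved with $\mu=(C_1r)^r\delta_Q$ whenever $\|\Phi x\|_\infty\le M$. As in [3] and [14], this bound on the measurements is an assumption.

Let $\ell$ be as in Proposition IV.1, and set
$$L=\min(m/\ell,\sqrt m),\qquad c=\frac1{2\pi eC_1},\qquad r=\lfloor cL\rfloor .$$
Suppose that $cL\ge1$. Since $r(\ell+r)/m\le c+c^2\le2c$, we have $\pi C_1r(\ell+r)/m\le1/e$. By (4), with probability at least $1-e^{-\ell/22}$, all $x\in\Sigma_k^N$ with $\|\Phi x\|_\infty\le M$ satisfy
$$\|x^{\tau,\mu}-x\|_2\le4e\,\delta_Q\sqrt{m/\ell}\;e^{-cL}\qquad(0\le\tau\le1).$$
As $L\ge\sqrt{m/\ell}$, the error is at most root-exponential in the oversampling ratio $m/\ell$, the type of decay obtained in [14]. In the range $m\le\ell^2$ the bound is exponential in $m/\ell$.
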